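# PRIVATE WEIGHTED SAMPLING IS AN EXACT POST-PROCESSING OF THE LAPLACE MECHANISM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An algorithm that samples according to private weights can read the true weights or work from a noisy copy. It appears that only the first option can produce the intended distribution. We show that the second can produce it exactly. Call a mechanism *complex $\epsilon$-private* if its privacy inequality continues to hold for complex inputs with imaginary parts below $1/\epsilon$. We prove that every such mechanism is an exact post-processing of the Laplace mechanism with parameter $4.2\epsilon$, in every dimension. For ordinary differential privacy, no dimension-free factor exists.

As a consequence, any $R$ adaptive steps of weighted sampling or volume sampling from weights at least $\kappa$ can be reproduced exactly from one Laplace release of privacy cost $4.5(R+1)/\kappa$. With a larger absolute constant, the decoder runs in expected polynomial time. For general multiaffine sampling rules, the zeros of the normalizing polynomial determine, within a factor $4.2$, how much logistic noise can be removed exactly. When a small total variation error is allowed, a covariance parameter determines the required budget up to one logarithm.

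## 1 INTRODUCTION

Many randomized algorithms access their input through nonnegative weights. A clustering algorithm draws a center with probability proportional to weight times distance. A row selection algorithm draws a set with probability proportional to its weighted squared volume. When the weights count individuals, these draws must be made private.

Anonymous (2027) proposes to keep the weights hidden and sample from them directly. If all weights are at least $\kappa$ and the unnormalized probabilities are multiaffine with nonnegative coefficients, then $R$ adaptive steps cost $R\log(1+1/\kappa)$ in privacy. The motivation is that an algorithm working from released noisy weights has to sample with the wrong probabilities.

A noisy release has advantages of its own. Each weight can be perturbed by whoever holds it, and the release can be reused by algorithms chosen later. We therefore ask whether exact sampling really requires hidden weights. Can a decoder that sees only noisy weights produce the distribution defined by the true ones?

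The first difficulty is positivity. Each output probability can be estimated without bias from the noisy weights, but the estimate may be negative. A sampler needs nonnegative estimates for every output and every value of the noise.

The dimension makes this harder. The estimate applies a signed correction to each of the $m$ coordinates, and the resulting cancellation can be exponential in $m$. The obstruction is real: some rules with direct privacy cost $1/\kappa$ need a Laplace release of cost $\Omega(\sqrt m/\kappa)$, even for approximate simulation.

We resolve the question in the complex plane. Logistic noise is inverted by averaging over bounded imaginary shifts of the input. If the privacy inequality holds at these complex inputs, we show that the average never vanishes. The average is real, and it is positive when the noise is zero, so it remains positive.

**Our contributions.**

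- Every complex $\epsilon$-private mechanism is an exact post-processing of the Laplace mechanism with parameter $4.2\epsilon$ (Theorem 4.2). The constant depends on neither the dimension nor the output space.
- Adaptive weighted sampling and volume sampling are exact post-processings of one Laplace release, at a constant multiple of their direct privacy cost (Theorem 5.1). This covers the entire row subset selection algorithm of Anonymous (2027). With a larger constant, the decoder is also efficient (Theorem 5.5).
- We characterize the multiaffine rules that tolerate noise. Exact decoding of logistic noise is governed by a zero-free sector (Theorem 5.3). Approximate decoding is governed by a covariance bound (Theorem 5.6). For weighted and volume sampling, it lowers the required minimum weight from order $R/\epsilon$ to $\widetilde O(\sqrt R/\epsilon)$ under pure privacy.

**Organization.** Earlier work is reviewed in Section 2 and the model is defined in Section 3. Section 4 presents the general theorem, and Section 5 applies it to sampling. All proofs are in the appendices. The results are theoretical, and we report no experiments.

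## 2 Related Work

**Post-processing a noisy count.** For one count, the geometric mechanism is optimal for a large class of users (Ghosh et al., 2009), and Gupte & Sundararajan (2010) characterize the mechanisms derivable from it. Universal optimality fails for histograms (Brenner & Nissim, 2010). Calmon et al. (2025) study the unbiased estimator $f-f''/\epsilon^2$ for Laplace noise, including extensions of $f$ below a known lower bound. Hillebrand et al. (2026) give a multivariate estimator for discrete Laplace noise. These formulas are signed. To our knowledge, ours is the first dimension-free positivity theorem that covers correlated outputs such as volume samples.

**Sampling from private or perturbed weights.** Cohen et al. (2021) and Anonymous (2027) sample with access to the private weights. Perturb-and-MAP methods (Papandreou & Yuille, 2011) maximize a perturbed objective, and are generally inexact when only individual coordinates are perturbed. Combinatorial Bernoulli factories (Niazadeh et al., 2021) are exact but may request unboundedly many observations. Our decoder receives one observation per weight.

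**Zeros and complex averages.** Sector stability is due to Alimohammadi et al. (2021), who use it to prove rapid mixing. Barvinok (2026) gives conditions for Gaussian integrals to be nonzero when the exponent is a sum of Lipschitz terms on subsets of the coordinates. Our Lemma 4.4 assumes holomorphy and needs no such decomposition. Cancelling real noise with imaginary noise goes back to Stefanski (1989). Our diffusion is a complex version of the drift of Föllmer (1985), used as in stochastic representations of the Burgers equation (Constantin & Iyer, 2008). The efficient decoder draws on branching representations (Le Jan & Sznitman, 1997) and on positive representations of complex measures (Parisi, 1983).

**Markov chains.** The approximate decoder runs the proximal sampler of Lee et al. (2021). Its contraction bound is known in substance from Bauerschmidt & Bodineau (2019) and Chen & Eldan (2022). Wang et al. (2015) let the noise of a Markov chain serve as privacy noise, and Lou et al. (2024) convert between noise distributions through signed kernels.

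## 3 Problem Setup

Inputs are vectors in $\mathbb R^m$, and neighboring inputs have $\ell_1$ distance at most one. This includes integer counts. The release $\mathsf{Lap}_\epsilon(w)$ adds independent $\mathrm{Lap}(1/\epsilon)$ noise to each coordinate and is pure $\epsilon$-DP. The release $\mathsf{Logi}_s(w)$ adds independent logistic noise with density
$$q_s(x)=\frac1{4s\cosh^2(x/2s)}$$
and is pure $(1/s)$-DP. A mechanism is a *post-processing* of a release if some randomized *decoder*, given only the release, has exactly the mechanism's output law on every input.

We use the sampling model of Anonymous (2027). Write $u^A=\prod_{j\in A}u_j$ for $A\subseteq[m]$. A *sampling rule* returns $y$ from a finite set with probability
$$\frac{Q_y(u)}{Z(u)},\qquad Q_y(u)=\sum_A c_{y,A}u^A,\qquad Z=\sum_yQ_y=\sum_Ac_Au^A,\tag{1}$$
where $c_{y,A}\ge0$ and $Z\not\equiv0$. We call $Z$ the *normalizer*. An *$R$-step sampler* applies $R\ge1$ rules, each a public function of the earlier outputs, and releases all outputs. Constant rules account for early stopping.

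Let $T_r=\{z\in\mathbb C^m:\|\operatorname{Im}z\|_\infty<r\}$. Scalar functions act on vectors coordinatewise, and logarithms are natural. Running times assume exact arithmetic, exact evaluation of elementary functions and erf, and exact draws from standard one-dimensional distributions.

## 4 Exact Decoding of Noisy Weights

### 4.1 Complex Privacy

**Definition 4.1.** Let a mechanism on $\mathbb R^m$ have output densities $p_y(w)$ with respect to a $\sigma$-finite measure $\nu$. It is *complex $\epsilon$-private* if the densities extend to jointly measurable functions $p_y(z)$, holomorphic in $z\in T_{1/\epsilon}$, with
$$|p_y(z)|\le e^{\epsilon\|z-z'\|_1}|p_y(z')|\qquad\text{for all }z,z'\in T_{1/\epsilon}.$$

We discard outputs with $p_y\equiv0$. The condition then says that $p_y$ has no zeros and that $|\partial_j\log p_y|\le\epsilon$ for every $j$. It implies pure $\epsilon$-DP, and its parameters add under adaptive composition.

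**Theorem 4.2.** *For every $m$, every complex $\epsilon$-private mechanism on $\mathbb R^m$ is a post-processing of $\mathsf{Logi}_s$ for each $s\le1/(4.2\epsilon)$. It is also a post-processing of $\mathsf{Lap}_{4.2\epsilon}$.*

The release $\mathsf{Logi}_{1/\epsilon}$ is itself complex $\epsilon$-private, because $q_s'/q_s=-\tanh(x/2s)/s$ and $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$. Thus, up to a factor $4.2$ in the budget, independent noise is the most informative member of the class. This comparison holds for every prior and every loss function at once.

### 4.2 Inverting the Noise

Let $U$ be uniform on $[-1,1]^m$, and let $\xi$ be an independent vector of logistic noise with scale $s$.

**Lemma 4.3.** *Let $f$ be holomorphic on $T_r$, where $r>\pi s$, and suppose $|f(z)|\le Ce^{\epsilon\|z\|_1}$ with $\epsilon<1/s$. Then $\mathbb Ef(w+\xi+i\pi sU)=f(w)$ for every real $w$.*

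On seeing $x=w+\xi$, the decoder should therefore draw $y$ with density
$$k_y(x)=\mathbb E\,p_y(x+i\pi sU).\tag{2}$$
It remains to show that this is a probability density.

### 4.3 Positivity of the Decoder

The phase of the integrand in Equation (2) can vary by an amount of order $m$, so a pointwise bound does not suffice. We write $U$ as an entire function of a Gaussian vector and apply the next lemma. Throughout, $B_t$ is standard Brownian motion in $\mathbb R^m$.

**Lemma 4.4.** *Let $0<\delta<1$. Let $F$ be holomorphic and zero-free on $T_1$, with $|\partial_j\log F|\le\delta$ for all $j$. For $t\in[0,1]$ and $z\in T_{1-\delta t}$,*
$$H(t,z):=\mathbb EF(z+B_t)\ne0.$$
*Moreover, there is a random point $X\in T_1$ such that every bounded holomorphic $g$ on $T_1$ satisfies*
$$V_g(t,z):=\frac{\mathbb E(Fg)(z+B_t)}{H(t,z)}=\mathbb Eg(X).\tag{3}$$

The point $X$ is the endpoint of a diffusion with real noise and complex drift $\nabla\log H$. By Equation (3), the drift is an average of values of $\nabla\log F$. Each imaginary coordinate therefore moves at speed at most $\delta$, however many coordinates there are.

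## 5 Sampling with Noisy Weights

### 5.1 Weighted and Volume Sampling

For $0<\theta\le\pi/2$, call $Z$ *$\theta$-stable* if $Z(e^v)\ne0$ for all $v\in T_\theta$. Equivalently, $Z$ has no zero whose coordinates all lie in the open sector $|\arg u|<\theta$.

**Theorem 5.1.** *Consider an $R$-step sampler whose normalizers are all $\theta$-stable.*

*(a) On $(0,\infty)^m$, it is a post-processing of $\mathsf{Logi}_s(\log u)$ whenever $s\le\sin\theta/(4.2(R+1))$.*

*(b) On $[\kappa,\infty)^m$, it is a post-processing of $\mathsf{Lap}_\epsilon(u)$ whenever*
$$\epsilon\ge\frac{4.5(R+1)}{\kappa\sin\theta}.$$

Weighted sampling has normalizer $\sum_ja_ju_j$ with $a_j\ge0$. Volume sampling from a public matrix $M$ has normalizer $\sum_{|S|=\ell}\det(M_SM_S^\top)u^S$. Both are $\pi/2$-stable. The release in part (b) does not depend on the metric, the matrix, or the size $\ell$. Any number of samplers can share it, and each obtains its exact law, although their outputs are dependent.

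**Corollary 5.2.** *Consider Algorithm 2 of Anonymous (2027) for row subset selection, with sampling budget $\epsilon_s\le1$ and grouped weights $u$. Its output is a post-processing of its released threshold set and $\mathsf{Lap}_{5\epsilon_s}(u)$.*

Part (a) also applies to exponential mechanisms, with no minimum weight. Suppose that $A$ is drawn with probability proportional to $c_A\exp(\epsilon\sum_{j\in A}w_j)$ and that $Z$ is $\theta$-stable. This mechanism is a post-processing of $\mathsf{Lap}_{8.4\epsilon/\sin\theta}(w)$. Spanning trees are a case of volume sampling and have $\theta=\pi/2$. Fixed-size determinantal processes with a nonsymmetric kernel satisfying $L+L^\top\succeq0$ have $\theta=\pi/4$ (Alimohammadi et al., 2021, Lemma 12).

### 5.2 Why the Zeros Matter

For logistic noise, stability is also necessary. We may assume that the output law of a rule depends on every weight, since the other weights can be set to one.

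**Theorem 5.3.** *Fix such a rule on $[\kappa,\infty)^m$. Let $\theta_*$ be the largest $\theta\le\pi/2$ for which $Z$ is $\theta$-stable. Let $s_*$ be the supremum of the scales $s\le1/2$ for which the rule is a post-processing of $\mathsf{Logi}_s(\log u)$. Then*
$$\frac{\sin\theta_*}{8.4}\le s_*\le\frac{\theta_*}\pi.$$

The two bounds differ by a factor of at most $4.2$. As an example, take two outputs with $Q_0=c>0$ and $Q_1=u_1\cdots u_m$, where $m\ge2$. This rule has the same direct privacy bound as volume sampling. However, $\theta_*=\pi/m$, so it tolerates only noise of scale $\Theta(1/m)$.

### 5.3 Decoding in Polynomial Time

Direct Monte Carlo evaluation of Equation (2) can suffer exponential cancellation. We avoid it by sampling a point that satisfies Equation (3).

**Lemma 5.4.** *Suppose the hypotheses of Lemma 4.4 hold with $\delta=1/40$. Algorithm 1 returns $X\in T_1$ such that $\mathbb Eg(X)=V_g(1,0)$ for every bounded holomorphic $g$ on $T_1$. It evaluates $\nabla\log F$ at most $13$ times in expectation.*

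For disjoint sets $I$ and $J$, define the *pinned normalizer* $Z_{I,J}(u)=\sum_{A\supseteq I,\,A\cap J=\varnothing}c_Au^{A\setminus I}$.

**Theorem 5.5.** *In Theorem 5.1(b), suppose $\epsilon\ge170(R+2)/(\kappa\sin\theta)$. There is an exact decoder that uses, in expectation, $O(m^2R^2)$ evaluations of pinned normalizers at complex points and polynomially many other operations. It also makes $R$ draws from the public laws $y\mapsto c_{y,A}/c_A$. For weighted sampling and volume sampling, it runs in expected polynomial time.*

### 5.4 Approximate Decoding

Let $\mu_v(A)=c_Ae^{\sum_{j\in A}v_j}/Z(e^v)$, and identify $A$ with its indicator vector. Define
$$\chi(Z)=\sup_{v\in\mathbb R^m}\|\operatorname{Cov}(\mu_v)\|_{\mathrm{op}}.$$

**Theorem 5.6.** *(a) Suppose all normalizers of an $R$-step sampler satisfy $\chi(Z)\le\chi$, where $\chi\ge1$. Let $0<\beta\le1/2$ and $L=\log(2mR/\beta)$. If $\epsilon\kappa\ge10\sqrt{R\chi}\,L$, then a decoder of $\mathsf{Lap}_\epsilon(u)$ is within total variation $\beta$ of the sampler on $[\kappa,\infty)^m$. It draws $\lceil2L\rceil$ sets per step from laws $\mu_x$ with known $x$.*

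*(b) Let $Z$ be any normalizer with $R\chi(Z)\ge1$. There is a public vector $v_0$ with the following property. Consider a release with independent coordinates, where the law of coordinate $j$ depends only on $u_j$ and changes by a factor of at most $e^{\epsilon|u_j-u_j'|}$. Suppose a decoder is within total variation $10^{-5}$ of $R$ independent draws from $\mu_{v_0+\log u}$ for all real $u\in[\kappa,\infty)^m$. Then $\epsilon\kappa\ge10^{-3}\sqrt{R\chi(Z)}$.*

With $u=e^v$ and $D=\operatorname{diag}(u)$, the covariance of $\mu_v$ equals $D\,\nabla^2\log Z(u)\,D$ plus the diagonal matrix of marginals. Hence $\chi(Z)\le1$ whenever $Z$ is log-concave. This holds for homogeneous $\pi/2$-stable normalizers (Gårding, 1959) and for the bases of every matroid (Anari et al., 2018). For these rules, a minimum weight $\widetilde O(\sqrt R/\epsilon)$ suffices, and the error $\beta$ does not affect the pure privacy guarantee.

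The example in Section 5.2 has $\chi(Z)=m/4$. For a suitable $c$, it therefore needs a Laplace release with $\epsilon=\Omega(\sqrt m/\kappa)$. In particular, Theorem 4.2 is false if complex privacy is replaced by ordinary privacy.

## 6 Conclusion

Privacy at complex inputs reduces a mechanism to independent noise followed by post-processing, with a constant loss in the budget. Hidden weights therefore save at most a constant factor for weighted sampling and volume sampling, while they can save a polynomial factor for rules with large covariance.

We have not optimized the constants. Our converse for exact decoding is specific to logistic noise. The results also do not cover exponential mechanisms with general real-valued losses, such as the $k$-median swap step of Anonymous (2027).

## A Proofs for Exact Decoding

### A.1 Inverting the Noise

*Proof of Lemma 4.3.* By Fubini's theorem, it suffices to treat $m=1$ and $w=0$. Let $\Phi$ be the antiderivative of $f$ with $\Phi(0)=0$. Then
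$$\mathbb Ef(x+i\pi sU)=\frac{\Phi(x+i\pi s)-\Phi(x-i\pi s)}{2\pi is}.$$
For $z=x\pm i\pi s$, we have $\cosh^2(x/2s)=-\sinh^2(z/2s)$. Integrating against $q_s$ gives
$$\mathbb Ef(\xi+i\pi sU)=\frac1{2\pi i}\oint\frac{\Phi(z)}{4s^2\sinh^2(z/2s)}\,dz,$$
where the contour is the positively oriented boundary of the strip $|\operatorname{Im}z|\le\pi s$. The vertical sides contribute nothing in the limit because $\epsilon<1/s$. The only pole inside is at zero, and its residue is $\Phi'(0)=f(0)$. □

### A.2 Gaussian Averages

*Proof of Lemma 4.4.* We first work on a general tube $T_r$ on which $F$ is zero-free and $|\partial_j\log F|\le\delta$. The function $F$ grows at most exponentially. By Cauchy's estimates, so do the derivatives of $F$ and $Fg$ on smaller tubes. Hence $H$ and the numerator of $V_g$ are holomorphic in $z$ and solve the heat equation. Where $H\ne0$, the quotient rule gives
$$\partial_tV_g=\tfrac12\sum_j\partial_j^2V_g+h\cdot\nabla V_g,\qquad h_j:=\frac{\partial_jH}{H}=V_{\partial_j\log F}.\tag{4}$$
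Here the dot product is bilinear.

*Representation.* Let $\delta'\ge\delta$. Suppose that on the region $\{(t',z'):0\le t'\le t,\ z'\in T_{r-\delta't'}\}$ we have $H\ne0$, $\|h\|_\infty\le\delta'$, and $V_g$ is bounded. For $z\in T_{r-\delta't}$, solve
$$dX_a=h(t-a,X_a)\,da+dB_a,\qquad X_0=z.$$
Since $B$ is real, $\|\operatorname{Im}X_a\|_\infty\le\|\operatorname{Im}z\|_\infty+\delta'a$. Thus $X_a$ stays a fixed positive distance from the boundary of $T_{r-\delta'(t-a)}$. Cauchy's estimates make $h$ Lipschitz there, so the solution exists on $[0,t]$. By Itô's formula and Equation (4), $V_g(t-a,X_a)$ is a bounded martingale. Therefore
$$V_g(t,z)=\mathbb Eg(X_t).\tag{5}$$

*Short times.* Fix $\delta'>\delta$ and put $c(t)=\mathbb Ee^{\delta\|B_t\|_1}-1$. Choose $\tau>0$ such that $c(\tau)<1$ and $(1+c(\tau))/(1-c(\tau))\le\delta'/\delta$. This choice depends only on $m$, $\delta$, and $\delta'$.

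We have $|F(z+B_t)/F(z)-1|\le e^{\delta\|B_t\|_1}-1$. For $t\le\tau$ and $z\in T_r$, it follows that
$$|H(t,z)|\ge(1-c(\tau))|F(z)|>0,\qquad|V_g(t,z)|\le(\delta'/\delta)\sup|g|.$$
In particular, $\|h\|_\infty\le\delta'$. Equation (5) now applies and improves the bound to $|V_g(t,\cdot)|\le\sup|g|$ on $T_{r-\delta't}$. Taking $g=\partial_j\log F$ shows that $H(\tau,\cdot)$ satisfies the original hypothesis on $T_{r-\delta'\tau}$, with the same $\delta$.

*Iteration.* Replace $(F,g,r)$ by $(H(\tau,\cdot),V_g(\tau,\cdot),r-\delta'\tau)$. By the semigroup property, this shifts time by $\tau$ in both $H$ and $V_g$. Starting from $r=1$ and repeating, we obtain $H(t,\cdot)\ne0$ and $|V_g(t,\cdot)|\le\sup|g|$ on $T_{1-\delta't}$ for all $t\le1$.

Letting $\delta'\downarrow\delta$ gives these statements on $T_{1-\delta t}$, together with $\|h\|_\infty\le\delta$. One more application of Equation (5), with $\delta'=\delta$, proves Equation (3). □

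### A.3 The Decoder

*Proof of Theorem 4.2.* Let $\psi(z)=\sqrt{2/\pi}\int_0^ze^{-t^2/2}dt$. This function is entire, and $\psi(B_1)$ has the law of $U$. For real $a,b$ with $|b|\le1$, we have $|\psi'(a+ib)|\le\sqrt{2e/\pi}<1.32$. Also,
$$\operatorname{Re}\psi(a+ib)=\psi(a)+\sqrt{2/\pi}\int_0^be^{(t^2-a^2)/2}\sin(at)\,dt.$$
Using $|\sin(at)|\le|at|$ and $|a|e^{-a^2/2}\le e^{-1/2}$, we get
$$|\operatorname{Re}\psi(a+ib)|\le1+\sqrt{2/\pi}\,(1-e^{-1/2})<1.32.$$

Fix an output $y$, a real vector $x$, and $0\le s'\le s$. Define
$$F(z)=p_y\big(x+i\pi s'\psi(z)\big).\tag{6}$$
Since $1.32\pi s\epsilon<0.99$, the argument of $p_y$ lies in $T_{1/\epsilon}$ for $z\in T_1$, and $|\partial_j\log F|\le0.99$. Lemma 4.4 gives $\mathbb Ep_y(x+i\pi s'U)\ne0$.

This expectation is real because $p_y(\bar z)=\overline{p_y(z)}$ and $U$ is symmetric. It is continuous in $s'$ and equals $p_y(x)>0$ at $s'=0$. Hence $k_y(x)>0$.

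The bound $|p_y(z)|\le e^{\epsilon\|z\|_1}p_y(0)$ shows that $\int p_y(z)\,d\nu(y)$ is holomorphic. It equals one on $\mathbb R^m$ and therefore on the whole tube. Thus $\int k_y(x)\,d\nu(y)=1$, and Equation (2) defines a decoder. By Lemma 4.3, its output on $w+\xi$ has density $p_y(w)$.

Finally, the characteristic function of $q_s$ is
$$\frac{\pi st}{\sinh\pi st}=\prod_{n\ge1}\Big(1+\frac{s^2t^2}{n^2}\Big)^{-1}.$$
Logistic noise is therefore a sum of independent $\mathrm{Lap}(s/n)$ variables. Adding the terms with $n\ge2$ turns $\mathsf{Lap}_{1/s}$ into $\mathsf{Logi}_s$. □

## B Proofs for Stable Sampling Rules

### B.1 From Weights to Log-Weights

Let $\varphi(t)=\log t$ for $t\ge\kappa$, and let $\varphi(t)=\log\kappa+(t-\kappa)/\kappa$ otherwise. Then $\varphi'$ is Lipschitz, $|\varphi'|\le1/\kappa$, and $|\varphi''|\le1/\kappa^2$. For a logistic or Gaussian density $q$, put $f_x(t)=q(x-\varphi(t))$ and
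$$d(x\mid t)=f_x(t)-\epsilon^{-2}f_x''(t)=f_x(t)(1-r),\qquad r=\frac1{\epsilon^2}\Big(\frac{q''}q\varphi'^2-\frac{q'}q\varphi''\Big).\tag{7}$$
Here $q$ and its derivatives are evaluated at $x-\varphi(t)$. Since $q'$ and $q''$ integrate to zero, $\int d(x\mid t)\,dx=1$. Two integrations by parts give
$$\mathbb E\,d\big(x\mid u_j+\mathrm{Lap}(1/\epsilon)\big)=q(x-\log u_j)\qquad(u_j\ge\kappa).\tag{8}$$

For $q=q_s$, we have $|q'/q|\le1/s$ and $|q''/q|\le1/s^2$. If $\epsilon\kappa\ge1/s+1/2$, then $|r|\le1$, so $d(\cdot\mid t)$ is a probability density. It can be sampled by proposing $x$ from $f_x(t)$ and accepting with probability $(1-r)/2$, which takes two trials in expectation. Doing this in each coordinate turns $\mathsf{Lap}_\epsilon(u)$ into $\mathsf{Logi}_s(\log u)$.

### B.2 Stability Implies Complex Privacy

*Proof of Theorem 5.1.* Let $Z$ be $\theta$-stable, and let $u=e^v$ with $v\in T_\rho$ and $\rho<\theta$. We claim that for every $A$ and $j$,
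$$\Big|\partial_{v_j}\log\frac{u^A}{Z(u)}\Big|\le\frac1{\sin(\theta-\rho)}.\tag{9}$$
Write $Z=Z_0+u_jZ_1$, where $Z_0$ and $Z_1$ do not involve $u_j$. The derivative is $Z_0/Z$ if $j\in A$ and $-u_jZ_1/Z$ otherwise. If $Z_0$ or $Z_1$ vanishes at $u$, its modulus is at most one.

Otherwise put $\zeta=-Z_0/(u_jZ_1)$. Replacing $u_j$ by $\zeta u_j$ produces a zero of $Z$, so $|\arg\zeta|\ge\theta-\rho$. Both $\zeta$ and $1/\zeta$ are then at distance at least $\sin(\theta-\rho)$ from one. The claim follows from $u_jZ_1/Z=1/(1-\zeta)$ and $Z_0/Z=1/(1-1/\zeta)$.

Refine each step to return $(y,A)$ with probability $c_{y,A}u^A/Z(u)$. The original transcript is a function of the refined one. Take $\rho=\sin\theta/(R+1)$, so that $\sin(\theta-\rho)\ge\sin\theta-\rho=R\rho$. The probability of a refined transcript is a constant times $R$ factors of the form in Equation (9). Its logarithmic derivatives are therefore at most $1/\rho$ on $T_\rho$.

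Thus the refined sampler is complex $(1/\rho)$-private in $v$, and Theorem 4.2 proves (a). For (b), take the largest $s$ allowed in (a) and use Appendix B.1, noting that $1/s+1/2\le4.5(R+1)/\sin\theta$. □

*Proof of Corollary 5.2.* We recall why the two normalizers are $\pi/2$-stable. Suppose $\operatorname{Re}u_j>0$ for all $j$. A nonzero linear form with nonnegative coefficients then has positive real part.

If $M$ has $d$ columns, the volume normalizer is the coefficient of $t^{d-\ell}$ in $\det(tI+M^\top\operatorname{diag}(u)M)$. This determinant is nonzero for $\operatorname{Re}t>0$, because the matrix has positive definite Hermitian part. By the Gauss–Lucas theorem, the same holds for its $(d-\ell)$th derivative in $t$. Letting $t\downarrow0$, Hurwitz's theorem shows that the normalizer is zero-free or identically zero.

Given its threshold set, the cited algorithm takes at most $R$ steps of these two kinds, where $R\ge17$. It excludes identically zero normalizers by public tests. Its weights are at least $\kappa$, and its calibration gives $1/\kappa\le e^{\epsilon_s/R}-1\le1.04\epsilon_s/R$. Hence $4.5(R+1)/\kappa\le5\epsilon_s$, and Theorem 5.1(b) applies. □

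### B.3 The Converse

*Proof of Theorem 5.3.* The lower bound is Theorem 5.1(a) with $R=1$. For the upper bound, suppose that a decoder $K$ exists at scale $s$, and put
$$P_y(v)=\int K(y\mid x)\prod_jq_s(x_j-v_j)\,dx.$$
For $|b|<\pi s$, we have $|q_s(a+ib)|\le q_s(a)/\cos^2(b/2s)$. Hence $P_y$ is holomorphic on $T_{\pi s}$. The identity $Q_y(e^v)=P_y(v)Z(e^v)$ holds on a real open set, so it holds on this tube.

Suppose $Z(e^{v^*})=0$ for some $v^*\in T_{\pi s}$. Let $G$ be an irreducible factor of $Z$ that vanishes at $e^{v^*}$. The exponential map is locally invertible, so every $Q_y$ vanishes on $\{G=0\}$ near $e^{v^*}$. A nonempty open part of an irreducible complex variety is Zariski dense. Therefore $G$ divides every $Q_y$.

Each $Q_y$ is multiaffine, so $Q_y/G$ involves none of the variables of $G$. The output law then does not depend on those variables, contrary to our assumption. Thus $Z$ is $\pi s$-stable. □

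## C Proofs for the Efficient Decoder

### C.1 Algorithm and Parameters

Let $W=2e^{i\alpha}$, where $\alpha$ has density $(1+\cos\alpha)/2\pi$ on $[-\pi,\pi]$. Then $\mathbb EW=1$ and $\mathbb EW^n=0$ for $n\ge2$. These moments let us replace the drift in Appendix A.2 by random jumps without any discretization error.

**Algorithm 1** Sampling a complex Gaussian average

*Input:* An oracle for $\nabla\log F$. *Output:* $\mathrm{Walk}(1,0)$.

The procedure $\mathrm{Walk}(t,z)$ uses fresh randomness in each call.

1. Set $\rho=1-\|\operatorname{Im}z\|_\infty-t/2$ and $\lambda=1/(10\rho)$.
2. Draw $\tau$ from the exponential distribution with rate $\lambda$.
3. If $\tau\ge t$, return $z+B_t$.
4. Set $z'=z+B_\tau$ and $D=(\nabla\log F)\big(\mathrm{Walk}(t-\tau,z')\big)$.
5. Return $\mathrm{Walk}(t-\tau,\ z'+WD/\lambda)$.

### C.2 Analysis of the Walk

*Proof of Lemma 5.4.* Call $\rho$ the slack of a call. It is initially $1/2$ and is never larger than one. Write $\tau=10\rho E$, where $E$ is a standard exponential variable. The jump in line 5 has $\ell_\infty$ norm at most $2\cdot\frac1{40}\cdot10\rho=\rho/2$. The two recursive calls therefore have slacks at least $\rho(1+5E)$ and $\rho(1/2+5E)$. In particular, all slacks are positive and all points lie in $T_1$.

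The standard exponential-integral bound $\mathbb E(a+E)^{-1}\le\log(1+1/a)$ gives
$$\mathbb E\Big[\frac1{1+5E}+\frac1{1/2+5E}\Big]\le\frac{\log6+\log11}5<0.84.$$
Hence the sum of $1/\rho$ over the calls at depth $n$ has expectation at most $2(0.84)^n$. Since $1/\rho\ge1$, the expected total number of calls is at most $12.5$.

Say that a call at $(t,z)$ is *correct* if its output $X$ satisfies $\mathbb Eg(X)=V_g(t,z)$ for every bounded holomorphic $g$. We show that a call is correct if its recursive calls are.

Condition on $\tau<t$, $z'$, and $D$. The map $\zeta\mapsto V_g(t-\tau,z'+\zeta D/\lambda)$ is holomorphic near the disc $|\zeta|\le2$, because the slack stays positive there. Its average at $\zeta=W$ is therefore $V_g+D\cdot\nabla V_g/\lambda$, evaluated at $(t-\tau,z')$. Correctness of the call in line 4 gives $\mathbb E[D\mid\tau,z']=h(t-\tau,z')$.

Let $f(a)=\mathbb EV_g(t-a,z+B_a)$. Equation (4) gives $f'(a)=-\mathbb E(h\cdot\nabla V_g)(t-a,z+B_a)$. Consequently,
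$$\mathbb Eg(X)=e^{-\lambda t}f(t)+\int_0^te^{-\lambda a}\big(\lambda f(a)-f'(a)\big)\,da=f(0)=V_g(t,z).$$

Now replace each call at depth $n$ by the random point supplied by Lemma 4.4. The modified algorithm is correct by induction. It agrees with Algorithm 1 except with probability at most $2(0.84)^n$. Since $g$ is bounded, letting $n\to\infty$ proves the lemma. □

### C.3 Sampling the Transcript

*Proof of Theorem 5.5.* Put $\rho=\sin\theta/(R+2)$ and $s=\rho/168$. Appendix B.1 converts the release into $x=\mathsf{Logi}_s(\log u)$. We sample the refined transcript from Equation (2) one bit at a time. In each step we decide whether $j\in A$ for $j=1,\dots,m$, and then draw $y$ with probability $c_{y,A}/c_A$.

Let $p(v)$ be the probability of the current prefix under the true sampler with weights $u=e^v$. Let $I$ and $J$ be the indices already included and excluded in the current step. Up to a constant, $p$ is the product of the factors for the completed steps and $(u^I/Z)\,Z_{I,J}$.

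A nonzero pinned normalizer is $\theta$-stable. This follows from Hurwitz's theorem, by letting $u_j\to0$ or by dividing by $u_j$ and letting $u_j\to\infty$. Thus Equation (9) applies to each of at most $R+1$ factors. Since $\sin(\theta-\rho)\ge(R+1)\rho$, we get $|\partial_j\log p|\le1/\rho$ on $T_\rho$. As in Equation (6), the function $F(z)=p(x+i\pi s\psi(z))$ then satisfies
$$|\partial_j\log F|\le1.32\pi/168<1/40\qquad\text{on }T_1.$$

For the next index $j$, write $Z_{I,J}=Z_0+u_jZ_1$. If either polynomial is identically zero, which can be tested at the all-ones vector, the bit is forced. Otherwise its conditional probability under the true sampler is $\gamma=\omega/(1+\omega)$, where $\omega=u_jZ_1/Z_0$.

The function $\omega$ is holomorphic and nonzero on $T_\theta$. It is never a negative real number there, since a real shift of $v_j$ would then produce a zero of $Z_{I,J}$. Take real vectors $a,b$ with $\|b\|_\infty\le\theta/2$. The function $\zeta\mapsto\arg\omega(a+\zeta b)$ is harmonic for $|\operatorname{Im}\zeta|<2$, bounded by $\pi$, and zero on the real line. The maximum principle for strips gives $|\arg\omega(a+ib)|\le\pi/2$. Hence $|\gamma|\le1$ and $\operatorname{Re}\gamma\in[0,1]$ on $T_{\theta/2}\supseteq T_\rho$.

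Run Algorithm 1 for $F$ to obtain $X$, and include $j$ with probability $\operatorname{Re}\gamma(x+i\pi s\psi(X))$. By Lemma 5.4, the overall inclusion probability is
$$\frac{\mathbb E(p\gamma)(x+i\pi sU)}{\mathbb Ep(x+i\pi sU)}.$$
Equation (2) is linear in $p_y$, so this ratio is exactly the conditional probability of the bit under the decoder.

There are at most $mR$ runs of Algorithm 1, and each gradient takes $O(mR)$ pinned evaluations. For weighted sampling, pinned normalizers are linear or constant. For volume sampling, $Z_{I,J}$ is $\det(M_IM_I^\top)$ times the size-$(\ell-|I|)$ volume normalizer of the rows outside $I\cup J$, projected orthogonally to the rows in $I$. The latter is a coefficient of a characteristic polynomial and is computable in polynomial time. □

## D Proofs for Approximate Decoding

### D.1 Upper Bound

*Proof of Theorem 5.6(a).* Put $v=\log u$, $N=\lceil2L\rceil\le3L$, $\sigma^2=1/(e\chi)$, and $\sigma_0^2=\sigma^2/(RN)$.

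*Gaussian observations.* Apply Equation (7) with the density $q$ of $\mathcal N(0,\sigma_0^2)$. Let $a=1/(\epsilon\kappa\sigma_0)$. The hypothesis gives $a^{-2}\ge12L$. Under the proposal $f_x(t)$, the variable $G=(x-\varphi(t))/\sigma_0$ is standard normal, and $|r|\le\frac32a^2(G^2+1)$. With $\lambda=1/(6a^2)\ge2L>1$,
$$\mathbb E(|r|-1)_+\le e^{-\lambda}\,\mathbb Ee^{\lambda|r|}\le e^{-2L}\,\mathbb Ee^{(G^2+1)/4}\le2e^{-2L}\le\frac\beta{2m}.$$
Clip $r$ to $[-1,1]$ and renormalize. This changes $d(\cdot\mid t)$ by at most $\beta/m$ in $L^1$ and makes it a probability density. By Equation (8), the resulting vector is within total variation $\beta/2$ of $\mathcal N(v,\sigma_0^2I)$.

Treat such a Gaussian vector as a sample mean and add independently generated sample residuals. This gives $RN$ independent draws from $\mathcal N(v,\sigma^2I)$. We use $N$ of them, denoted $\hat v_1,\dots,\hat v_N$, in each step.

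*The chain.* Start from $X_0=\frac12\mathbf 1$ and set
$$Y_n=\hat v_n+\sigma^2\big(X_{n-1}-\tfrac12\mathbf 1\big),\qquad X_n\sim\mu_{Y_n}.$$
For a law $\nu$ on the support of $\mu_v$, let $\tilde\nu$ be the density of $Y_n$ when $X_{n-1}\sim\nu$. Let $\nu^y$ be the law of $X_{n-1}$ given $Y_n=y$. Since $\|X-\frac12\mathbf 1\|_2^2=m/4$ on the cube,
$$\tilde\nu(y)\propto e^{-\|y-v\|_2^2/2\sigma^2}\,\mathbb E_\nu e^{\langle y-v,\,X-\frac12\mathbf 1\rangle}.$$
It follows that $(\mu_v)^y=\mu_y$, so $\mu_v$ is stationary. It also follows that $-\nabla^2\log\tilde\mu_v\succeq(\sigma^{-2}-\chi)I$, and that $\nabla\log(\tilde\nu/\tilde\mu_v)(y)$ is the difference between the means of $\nu^y$ and $\mu_y$.

The covariance bound holds for all tilts, so $\mu_y$ is sub-Gaussian with variance proxy $\chi$. By the variational formula for relative entropy, the squared difference of the means is at most $2\chi\,\mathrm{KL}(\nu^y\|\mu_y)$.

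The Bakry–Émery inequality states that $\mathrm{KL}(P\|Q)\le\frac1{2c}\mathbb E_P\|\nabla\log(P/Q)\|_2^2$ when $-\nabla^2\log Q\succeq cI$. Combining it with the chain rule gives
$$(\sigma^{-2}-\chi)\,\mathrm{KL}(\tilde\nu\|\tilde\mu_v)\le\chi\,\mathbb E_{y\sim\tilde\nu}\mathrm{KL}(\nu^y\|\mu_y)=\chi\big(\mathrm{KL}(\nu\|\mu_v)-\mathrm{KL}(\tilde\nu\|\tilde\mu_v)\big).$$
By data processing, each round therefore contracts the divergence from $\mu_v$ by a factor $\sigma^2\chi=1/e$.

By convexity, the divergence of $Y_1$ from $\tilde\mu_v$ is at most $\sigma^2m/8$. The divergence of $X_N$ from $\mu_v$ is thus at most $me^{-N}/8$. Pinsker's inequality bounds the total variation distance by $\beta/(2R)$. Set $A=X_N$ and draw $y$ with probability $c_{y,A}/c_A$. Adding the errors of the $R$ steps and of the Gaussian conversion gives at most $\beta$. □

### D.2 Lower Bound

*Proof of Theorem 5.6(b).* Write $\chi=\chi(Z)$. Choose $v^*$ and a unit vector $b$ such that $\Psi(t)=\log Z(e^{v^*+tb})$ satisfies $\Psi''(0)\ge0.9\chi$. Under every tilt, $\langle b,X\rangle$ is sub-Gaussian with variance proxy $\chi$. Integrating its tail bounds the third central moment and gives $|\Psi'''|\le8\chi^{3/2}$. Hence $\Psi''\ge\chi/2$ on $[0,t]$ for $t=1/(20\sqrt{R\chi})$.

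Set $v_0=v^*-\log(2\kappa)\mathbf 1$, $u=2\kappa\mathbf 1$, and $u'=2\kappa e^{tb}$. Since $t\le1/20$, both inputs lie in $[\kappa,\infty)^m$, and $\|u-u'\|_2\le3\kappa t$. The Hellinger affinity of the two target laws is
$$\exp\Big(R\big[\Psi(t/2)-\tfrac12\Psi(0)-\tfrac12\Psi(t)\big]\Big)\le e^{-R\chi t^2/16}=e^{-1/6400}.$$
Their total variation distance is therefore at least $1.5\cdot10^{-4}$. The two releases must then be at distance at least $1.3\cdot10^{-4}$.

Two laws whose log-likelihood ratio is bounded in absolute value by $a$ have divergence at most $a^2/2$ (Bun & Steinke, 2016). By independence and Pinsker's inequality, the distance between the releases is at most $\epsilon\|u-u'\|_2/2\le1.5\epsilon\kappa t$. Comparing the two bounds gives $\epsilon\kappa\ge10^{-3}\sqrt{R\chi}$. □
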